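# Complexity of corrected quadratic penalty methods with arbitrary inner solvers under a PL condition for the constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth nonconvex problems with equality constraints whose violation satisfies the PL condition near the feasible set. The Jacobian may be rank deficient. Goyens and Grapiglia proved that the quadratic penalty method reaches an $(\varepsilon_0,\varepsilon_1)$-KKT point in $O(\varepsilon_0^{-1}\varepsilon_1^{-2})$ first-order or $O(\varepsilon_0^{-1/2}\varepsilon_1^{-3/2})$ second-order oracle calls. We correct the penalty so that *every* deterministic descent method with a polynomial complexity bound keeps its unconstrained rate up to logarithms, with no loss of smoothness or oracle order. For $C^4$ data we also obtain the optimal dimension-free bounds $O(\varepsilon_1^{-5/3})$ with a first-order oracle and $O(\varepsilon_1^{-4/3})$ with a second-order oracle. Finally, under the original assumptions and with problem-dependent constants, the exponents $2$ and $3/2$ drop to $2d/(d+2)$ and $3d/(2d+6)$, where $d$ bounds the nullity of the Jacobian on the feasible set. In every case, feasibility costs only an additive $O(\log\log\varepsilon_0^{-1})$.

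## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be smooth, and let $J$ be the Jacobian of $c$. The problem studied here is
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0.\tag{P}$$
A point $x$ is an *$(\varepsilon_0,\varepsilon_1)$-KKT point* if, for some $\lambda\in\mathbb R^m$,
$$\|c(x)\|\le\varepsilon_0\qquad\text{and}\qquad\|\nabla f(x)-J(x)^\top\lambda\|\le\varepsilon_1 .$$
An *oracle of order $q\ge1$* evaluates $f$, $c$ and their derivatives up to order $q$ at one point. The *total evaluation complexity* counts the calls spent on finding such a point.

The quadratic penalty method (QPM) applies an unconstrained *inner solver* to
$$Q_\beta=f+\beta\phi,\qquad\phi=\tfrac12\|c\|^2 .$$
Goyens and Grapiglia (2026) show that $\beta=O(\varepsilon_0^{-1})$ suffices when $\phi$ satisfies the Polyak–Łojasiewicz (PL) condition near the feasible set. The derivatives of $Q_\beta$ grow with $\beta$, so their bounds multiply the rate of the inner solver by a power of $\varepsilon_0^{-1}$. This suggests a question.

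> *Under the PL condition, can an arbitrary inner solver be used at its unconstrained rate?*

### 1.1 Contributions

We evaluate $f$ after a few feasibility corrections, which allows $\beta$ to stay constant or polylogarithmic. Our results are the following.

1. **Arbitrary inner solvers** (Theorem 3.3). Suppose that a deterministic method finds, in $O(\epsilon^{-\omega})$ calls, an $\epsilon$-stationary point whose value is at most the initial one. Then it solves (P) in $O(\varepsilon_1^{-\omega}\log^{1+2\omega}\varepsilon_1^{-1})$ calls of the same order, under the same smoothness. Its queries are unrestricted.
2. **Optimal rates without logarithmic factors** (Theorems 5.3 and 6.2). For $C^4$ data, $O(\varepsilon_1^{-5/3})$ first-order or $O(\varepsilon_1^{-4/3})$ second-order calls suffice. The latter bound includes an approximate second-order optimality condition.
3. **Smaller exponents without extra smoothness** (Theorem 7.1). When $f$ has a bounded sublevel set, as Goyens and Grapiglia assume, both of their exponents of $\varepsilon_1$ decrease on every problem.

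| Oracle, smoothness | Goyens and Grapiglia | Here, dimension-free | Here, problem-dependent |
|---|---|---|---|
| first order, $C^2$ | $\varepsilon_0^{-1}\varepsilon_1^{-2}$ | $\varepsilon_1^{-2}$ | $\varepsilon_1^{-2d/(d+2)}$ |
| first order, $C^4$ | $\varepsilon_0^{-1}\varepsilon_1^{-2}$ | $\varepsilon_1^{-5/3}$ | |
| second order, $C^3$ | $\varepsilon_0^{-1/2}\varepsilon_1^{-3/2}$ | $\varepsilon_1^{-3/2}$ | $\varepsilon_1^{-3d/(2d+6)}$ |
| second order, $C^4$ | $\varepsilon_0^{-1/2}\varepsilon_1^{-3/2}$ | $\varepsilon_1^{-4/3}$ | |

*Table 1. Total evaluation complexity under PL. Our bounds, here and in the list above, omit the additive term $\log\log\varepsilon_0^{-1}$.*

Unlike QPM, our methods use bounds on the problem constants and solve linear systems involving $J$. We count oracle calls only.

### 1.2 Related literature

Under various regularity conditions, first-order methods for (P) reach $O(\varepsilon^{-2})$ (Cartis et al., 2022; Zuo et al., 2026), and second-order methods reach $O(\varepsilon^{-3/2})$ (Cartis et al., 2022; Dimou and O'Neill, 2026). On manifolds with a computable exponential map, Criscitiello and Boumal (2020) obtain $\tilde O(\varepsilon^{-7/4})$ with gradients.

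Two works are closest to ours. Xiao et al. (2024) introduced penalties of the form $f\circ\mathcal A+\beta\phi$, where $\mathcal A$ improves feasibility, for full-rank Jacobians. Their general-purpose map $\mathcal A$ contains $J(x)$, so the gradient of the penalty involves second derivatives of $c$. We avoid this loss by interpolating stored matrices. The weights are an online smooth relative of the gentle partitions of unity of Lee and Naor (2005).

Jiang et al. (2026) treat inequality constraints under LICQ by restarting a local method in charts, and obtain $O(\varepsilon^{-2})$ and $O(\varepsilon^{-7/4})$. Section 4 uses the same restart pattern. That pattern needs a solver that stays near its starting point and certifies a decrease. Section 3 needs neither property.

Without constraints and with Lipschitz third derivatives, Carmon et al. (2017) obtain $\tilde O(\epsilon^{-5/3})$ with gradients. He and Zhang (2026) match third-order methods up to logarithms using Hessians, as Nesterov (2021) did for convex problems. Sections 5 and 6 give local, logarithm-free solvers with these rates; the unconstrained exponents themselves are not new. The lower bounds are due to Carmon et al. (2020) and Zhou (2026).

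### 1.3 Contents

Section 2 introduces the corrected penalty, and Section 3 combines it with an arbitrary solver. Section 4 bounds the outer iterations of a restarted variant. Sections 5 and 6 equip that variant with first- and second-order solvers. Section 7 treats bounded sublevel sets.

### Notations

Norms are Euclidean or induced operator norms, and $B(x,\rho)$ is a closed ball. The feasible set is $\mathcal F$. For $z\in\mathcal F$, let $\Pi_z$ be the orthogonal projector onto $\ker J(z)$, and let $\lambda(z)=(J(z)^+)^\top\nabla f(z)$, where $^+$ denotes the pseudoinverse. Thus
$$\nabla f(z)=\Pi_z\nabla f(z)+J(z)^\top\lambda(z).\tag{1.1}$$

Until Section 7, a *constant* depends only on the quantities $p,\Delta,L,\sigma,R$ defined below, and not on $n$ or $m$. This applies to $O(\cdot)$ and to $C$, whose value may change between occurrences. *Small* means below a suitable positive constant. Without loss of generality, the tolerances are small.

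## 2 The corrected quadratic penalty

We work under the following assumptions.

**A1.** For some integer $p\ge1$, $f$ and $c$ are $C^{p+1}$, and $f\ge f_{\rm low}$ on $\mathbb R^n$.

Given the starting point $x_0$, let $\Delta=f(x_0)-f_{\rm low}>0$ and $\mathcal L=\{x:f(x)\le f(x_0)+\Delta\}$.

**A2.** There is $L\ge1$ such that $\|D^kf\|\le L$ and $\|D^kc\|\le L$ on $\Omega=\mathcal L+B(0,1)$ for $1\le k\le p+1$.

**A3 (PL condition).** There are $\sigma,R>0$ such that $\|J(x)^\top c(x)\|\ge\sigma\|c(x)\|$ whenever $\|c(x)\|\le R$.

**A4.** $\|c(x_0)\|\le\delta$, where $\delta$ is a constant small enough for Lemmas 2.4 and 2.5.

Goyens and Grapiglia assume that $\mathcal L$ is bounded, which implies A2. They also assume $\|c(x_0)\|\le\varepsilon_0/\sqrt2$, which implies A4 for small $\varepsilon_0$.

We first recall two known consequences of PL; compare Rebjock and Boumal (2025).

**Lemma 2.1.** *Under A1 and A3, $\operatorname{dist}(x,\mathcal F)\le\|c(x)\|/\sigma$ whenever $\|c(x)\|\le R$. Moreover, $\|J(z)^+\|\le1/\sigma$ for all $z\in\mathcal F$.*

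*Proof.* For $0<s<\sigma$, let $y$ minimize the coercive function $\|c(\cdot)\|+s\|\cdot-x\|$. Then $\|c(y)\|\le R$. If $c(y)\ne0$, the gradient of $\|c(\cdot)\|$ at $y$ has norm at least $\sigma>s$, which contradicts minimality. Hence $y\in\mathcal F$ and $s\|y-x\|\le\|c(x)\|$. Let $s\to\sigma$.

Next, apply A3 at $z+tv$, divide by $t$ and let $t\downarrow0$. This gives $\|J(z)^\top J(z)v\|\ge\sigma\|J(z)v\|$, so the nonzero singular values of $J(z)$ are at least $\sigma$. ∎

**Definition 2.1 (Corrected objective).** For $x\in\mathbb R^n$ and $P\in\mathbb R^{n\times m}$, define $y_i=y_i(x,P)$ and $\Phi_K$ by
$$y_0=x,\qquad y_{i+1}=y_i-Pc(y_i),\qquad\Phi_K(x,P)=f(y_K).$$
Let $C_P=\max\{L,2\}/\sigma$. The pair $(x,P)$ is *$\tau$-admissible* if
$$\operatorname{dist}(x,\mathcal L)\le\tau,\quad\|c(x)\|\le\tau,\quad\|P\|\le C_P,\quad\|J(x)-J(x)PJ(x)\|\le\tau .$$

The *corrected penalty* is $\Phi_K+\beta\phi$. For fixed $x$, admissibility is a convex condition on $P$. Admissible matrices are supplied by
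$$P_{a,\rho}=\big(J(a)^\top J(a)+\rho I\big)^{-1}J(a)^\top .$$

**Lemma 2.2.** *Under A1–A3, there is a constant $C_1$ with the following property. If $\rho$ is small, $a\in\mathcal L$ and $\|c(a)\|\le\rho$, then $(x,P_{a,\rho})$ is $C_1\rho$-admissible for all $x\in B(a,\rho)$.*

*Proof.* Some feasible point lies within $\rho/\sigma$ of $a$. By Lemma 2.1 and Weyl's inequality, each singular value $s$ of $J(a)$ satisfies $s\le L\rho/\sigma$ or $s\ge\sigma/2$. In both cases $s/(s^2+\rho)\le C_P$, so $\|P_{a,\rho}\|\le C_P$. Also,
$$J(a)-J(a)P_{a,\rho}J(a)=\rho P_{a,\rho}^\top .$$
Moving from $a$ to $x$ changes $c$ and $J$ by at most $L\rho$. ∎

**Lemma 2.3.** *Under A1–A3, there is a constant $C_0$ such that the following holds for small $\tau$, with $\theta=C_0\tau\le\frac12$. Let $(x,P)$ be $\tau$-admissible and $K\ge1$.*

*(a) For all $i$, $\|c(y_i)\|\le\theta^i\|c(x)\|$ and $\|y_i-x\|\le2C_P\|c(x)\|$. Hence $|\Phi_K(x,P)-f(x)|\le2LC_P\|c(x)\|$.*

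*(b) The joint derivatives in $(x,P)$ satisfy $\|D^k\Phi_K(x,P)\|\le CK^{k-1}$ for $1\le k\le p+1$. Here directions $(\dot x,\dot P)$ have norm $\max\{\|\dot x\|,\|\dot P\|\}$.*

*(c) If $x=z$ is feasible, then*
$$\Pi_z\nabla_x\Phi_K(z,P)=\Pi_z\nabla f(z),\qquad\|\nabla_x\Phi_K(z,P)\|\le C\big(\|\Pi_z\nabla f(z)\|+\theta^K\big).$$

*Proof.* All points below lie in a ball $B(x,C\tau)$, which is contained in $\Omega\cap\{\|c\|\le R\}$ for small $\tau$.

(a) Let $y\in B(x,2C_P\tau)$ and let $y'$ be a nearest feasible point. By Lemma 2.1, $c(y)=J(x)(y-y')+O(\tau\|c(y)\|)$. Therefore
$$\begin{aligned}c(y-Pc(y))&=(I-J(x)P)c(y)+O(\tau\|c(y)\|)\\&=(J(x)-J(x)PJ(x))(y-y')+O(\tau\|c(y)\|).\end{aligned}$$
This has norm at most $\theta\|c(y)\|$ for a suitable $C_0$. Since $\|y_{i+1}-y_i\|\le C_P\|c(y_i)\|$, induction gives (a).

In particular, $y_i$ converges to a feasible point $z$, with $\|y_i-z\|\le C\tau2^{-i}$. Write $J_z=J(z)$ and $S=I-PJ_z$. We have
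$$J_zS=(J_z-J_zPJ_z)J_z^+J_z,\qquad\|J_z-J_zPJ_z\|\le C\tau .$$
After enlarging $C_0$, it follows that $\|J_zSv\|\le\theta\|J_zv\|$ for all $v$. Hence
$$\|J_zS^i\|\le L\theta^i,\qquad\|S^i\|=\Big\|I-P\sum_{l<i}J_zS^l\Big\|\le1+2LC_P.\tag{2.1}$$

(b) By (2.1), the norm $|v|=\sup_{l\ge0}\|S^lv\|$ satisfies $\|v\|\le|v|\le C\|v\|$ and $|Sv|\le|v|$. The matrices $S_i=I-PJ(y_i)$ satisfy $\sum_i\|S_i-S\|\le C$. Thus, for all $j\le l$,
$$\|S_lS_{l-1}\cdots S_j\|\le C\prod_i\big(1+C\|S_i-S\|\big)\le C.\tag{2.2}$$

We claim that $\|D^ky_i\|\le CK^{k-1}$ for $i\le K$. For $k=1$, this follows from (a), (2.2) and
$$Dy_{i+1}[\dot x,\dot P]=S_i\,Dy_i[\dot x,\dot P]-\dot Pc(y_i).$$
For $k\ge2$, the chain rule gives $D^ky_0=0$ and $D^ky_{i+1}=S_iD^ky_i+E_i$. Each of the boundedly many terms of $E_i$ is a derivative of order $l\ge2$ of $(y,P)\mapsto-Pc(y)$, applied to $l$ derivatives of $(y_i,P)$ whose orders sum to $k$. By induction, its norm is at most $CK^{k-l}\le CK^{k-2}$. Summing over $i$ with (2.2) proves the claim. The chain rule for $f\circ y_K$ then gives (b).

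(c) Here $y_i=z$ for all $i$. By (1.1),
$$\nabla_x\Phi_K(z,P)=(S^K)^\top\nabla f(z)=(S^K)^\top\Pi_z\nabla f(z)+(J_zS^K)^\top\lambda(z).$$
The identity follows from $S\Pi_z=\Pi_z$. The bound follows from (2.1) and $\|\lambda(z)\|\le L/\sigma$. ∎

To *restore $x$ to accuracy $\epsilon$* means to repeat $x\leftarrow x-P_{x,\|c(x)\|}c(x)$ until $\|c(x)\|\le\epsilon$. This is a Levenberg–Marquardt iteration. Quadratic convergence of such iterations under an error bound goes back to Yamashita and Fukushima (2001).

**Lemma 2.4.** *Under A1–A3, let $\delta$ be small, $f(x)\le f(x_0)+\Delta/2$ and $\|c(x)\|\le\delta$. Restoring $x$ to a small accuracy $\epsilon$ takes $O(\log\log\epsilon^{-1})$ first-order calls. It moves $x$ by at most $2C_P\|c(x)\|$ and changes $f$ by at most $2LC_P\|c(x)\|\le\Delta/16$.*

*Proof.* While the iterates are in $\mathcal L$, Lemmas 2.2 and 2.3(a) show that each step satisfies
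$$\|c(x^+)\|\le C_0C_1\|c(x)\|^2\le\tfrac12\|c(x)\|.$$
Summing the step lengths bounds the displacement and the change in $f$. The latter bound keeps the iterates in $\mathcal L$. ∎

The next lemma turns stationarity of the corrected penalty into the KKT conditions.

**Lemma 2.5.** *Under A1–A3, for small $\delta$ and $\tau$, there are constants $C_\beta,C_2$ with the following property. Put $\eta=\varepsilon_1/C_2$. Let $f(x)\le f(x_0)+\Delta/2$ and $\|c(x)\|\le\delta$, and let $z$ be a feasible point nearest to $x$.*

*Let $P(\cdot)$ be a $C^2$ matrix field near the segment $[x,z]$, with $(z,P(z))$ being $\tau$-admissible. Suppose that $\hat f=\Phi_K(\cdot,P(\cdot))$ satisfies $\|\nabla^2\hat f\|\le\Lambda$ on $[x,z]$, and that*
$$\beta\ge\max\{1,C_\beta\Lambda\},\qquad(C_0\tau)^K\le\eta,\qquad\|\nabla(\hat f+\beta\phi)(x)\|\le\eta .$$
*Then $\|x-z\|+\|\Pi_z\nabla f(z)\|\le C\eta$, and restoring $x$ to accuracy $\varepsilon_0$ gives an $(\varepsilon_0,\varepsilon_1)$-KKT point.*

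*Proof.* Since $\Phi_K(z,P)=f(z)$ for every $P$, we have $\nabla\hat f(z)=\nabla_x\Phi_K(z,P(z))$. Put $s=\|x-z\|$ and $\Gamma=\|\Pi_z\nabla f(z)\|$. Then
$$\|\nabla\hat f(z)+\beta J(x)^\top c(x)\|\le\eta+\Lambda s .$$
Applying $\Pi_z$, and using $\Pi_zJ(z)^\top=0$ and Lemma 2.3(c), gives
$$\Gamma\le\eta+\Lambda s+\beta L\delta s .$$
By Lemma 2.1, A3 and Lemma 2.3(c),
$$\beta\sigma^2s\le\beta\|J(x)^\top c(x)\|\le\eta+\Lambda s+C(\Gamma+\eta)\le C\eta+C(\Lambda+\beta\delta)s .$$
For large $C_\beta$ and small $\delta$, the last term is at most $\beta\sigma^2s/2$. Hence $\beta s\le C\eta$ and $\Gamma\le C\eta$.

By Lemma 2.4 and $\|c(x)\|\le Ls$, the restored point $\hat x$ lies within $C\eta$ of $z$. So (1.1) gives $\|\nabla f(\hat x)-J(\hat x)^\top\lambda(z)\|\le C\eta$. None of these constants depends on $\eta$, and we take $C_2$ to be the last one. ∎

From now on, $\eta=\varepsilon_1/C_2$.

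## 3 Total evaluation complexity with an arbitrary inner solver

Let $\mathcal G_p$ be the set of $G\in C^{p+1}(\mathbb R^n)$ with $0\le G\le1$ and $\|D^kG\|\le1$ for $1\le k\le p+1$.

**A5.** The solver $\mathcal M$ is deterministic and uses derivatives up to order $q\le p+1$. For every $\epsilon>0$ and $G\in\mathcal G_p$, it makes at most $N(\epsilon)$ queries and returns a queried point $u$ with $G(u)\le G(0)$ and $\|\nabla G(u)\|\le\epsilon$.

The bound $N$ may depend on $n$. Such a solver must be given a single globally smooth function. The obvious field $P(x)=P_{x,\rho}$ is unsuitable: it is only $C^p$, and its $q$th derivative involves $D^{q+1}c$. We instead build $P$ during the run, without changing any earlier answer.

### 3.1 Lemmas on the online construction

Fix a constant $\rho$ such that Section 2 applies with $\tau=C_1\rho$ and $2LC_P\tau\le\Delta/16$. Let $K$ be an integer larger than a suitable constant, and set
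$$\beta=K^4,\qquad U=\{x:Q_\beta(x)<f(x_0)+\Delta\}\subset\mathcal L .$$
On $U$ we have
$$\|c\|\le2\sqrt\Delta\,K^{-2}\le\min\{\delta,\rho,\sigma\rho/4\}.\tag{3.1}$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. For an ordered list of at most $2^K$ *anchors* $a_j\in U$, define
$$\chi_j(x)=\psi\big(\|x-a_j\|^2/\rho^2\big)^K,\qquad w_j=\chi_j\prod_{i<j}(1-\chi_i),\qquad t=\sum_jw_j=1-\prod_j(1-\chi_j).$$
On $B(a_j,\rho/2)$ we have $t=1$, and all anchors after $a_j$ have weight zero. The power $K$ controls the derivatives even when many supports overlap.

**Lemma 3.1.** *For all $x\in\mathbb R^n$ and $0\le k\le p+1$, we have $\sum_j\|D^kw_j(x)\|\le CK^k$.*

*Proof.* Fix $x$ and put
$$\psi_j=\psi(\|x-a_j\|^2/\rho^2),\qquad b_j=\chi_j(x)+2^{-K},\qquad s_j=\sum_{i\le j}b_i .$$
Treating the cases $\psi_j\ge\frac12$ and $\psi_j<\frac12$ separately gives
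$$\|D^k\chi_j(x)\|\le CK^k\psi_j^{K-k}\le C2^kK^kb_j .$$

Expand $D^kw_j$ by the Leibniz rule. Consider a term in which the differentiated factors $1-\chi_i$ are those with $i\in I$, where $|I|\le k$. Its norm is at most
$$CK^kb_j\prod_{i\in I}b_i\prod_{i<j,\ i\notin I}(1-\chi_i)\le CK^kb_j\Big(\prod_{i\in I}b_i\Big)e^{k+1-s_{j-1}},$$
because there are at most $2^K$ anchors. Each $I$ occurs in at most $(k+1)^k$ terms, and $\sum_{|I|\le k}\prod_{i\in I}b_i\le(1+s_{j-1})^k$. Since $b_j\le2$, we obtain
$$\|D^kw_j(x)\|\le CK^kb_je^{-s_j/2}.$$
Finally, $\sum_jb_je^{-s_j/2}\le\int_0^\infty e^{-s/2}\,ds=2$. ∎

On $\{t>0\}$, let $P=t^{-1}\sum_jw_jP_{a_j,\rho}$. Define
$$\hat f=f+\psi(1-t)\big(\Phi_K(\cdot,P(\cdot))-f\big),\qquad\hat Q=\hat f+\beta\phi,$$
with $\hat f=f$ where $t\le\frac12$. These functions are $C^{p+1}$ on $\mathbb R^n$.

Fix a smooth nondecreasing function $\zeta$ that is the identity on $(-\infty,\frac14]$ and is constant on $[\frac12,\infty)$. For a base point $\bar x$, put
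$$G(u)=\frac1{C_3}\left[2+\zeta\left(\frac{\hat Q(\bar x+K^{-2}u)-f(x_0)}{\Delta}\right)\right].\tag{3.2}$$

**Lemma 3.2.** *Under A1–A3, for every such list of anchors,*
$$|\hat f-f|\le\Delta/16\ \text{ on }\mathbb R^n,\qquad\|D^k\hat f\|\le CK^{2k-1}\ \text{ on }\Omega\quad(1\le k\le p+1).$$
*Moreover, $G\in\mathcal G_p$ for a suitable constant $C_3$. If $\bar x+K^{-2}u\notin U$, then $G$ equals $(2+\zeta(\frac12))/C_3$ near $u$.*

*Proof.* If $w_j(x)>0$, then $x\in B(a_j,\rho)$. By (3.1), Lemma 2.2 and convexity, $(x,P(x))$ is $\tau$-admissible wherever $t(x)>0$. Lemma 2.3(a) gives the first bound.

Lemma 3.1 gives $\|D^kt\|\le CK^k$ everywhere, and $\|D^kP\|\le CK^k$ where $t\ge\frac12$. By Lemma 2.3(b), each chain-rule term of $D^k[\Phi_K(\cdot,P(\cdot))]$ there has norm at most $CK^{l-1}K^k$ for some $l\le k$. The Leibniz rule gives the second bound.

On $U$, (3.1) gives $\|\beta\nabla\phi\|\le CK^2$, and $\|\beta D^k\phi\|\le CK^4$ for $k\ge2$. Thus $\|D^k\hat Q\|\le CK^{2k}$ on $U$, and the rescaling in (3.2) cancels these powers. Outside $U$ we have $\hat Q\ge f(x_0)+\frac{15}{16}\Delta$, so $G$ is locally constant. Lastly, the argument of $\zeta$ is always at least $-\frac{17}{16}$, so $G\ge0$. ∎

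### 3.2 Arbitrary inner solver under the PL condition

**Algorithm 1 (Corrected QPM).**

1. Restore $x_0$ to accuracy $K^{-3}$, obtaining $\bar x$. Start with no anchors.
2. Run $\mathcal M$ with tolerance $\epsilon=\eta/(C_3\Delta K^2)$. At each query $u$, let $x=\bar x+K^{-2}u$, and append $x$ to the anchors if $x\in U$. Answer with the value and derivatives of (3.2) for the current list.
3. Restore the point $x$ corresponding to the output of $\mathcal M$ to accuracy $\varepsilon_0$, and return the result.

**Theorem 3.3 (Total evaluation complexity with an arbitrary inner solver).** *Under A1–A5, let $K$ exceed a suitable constant and satisfy $2^K\ge\max\{1/\eta,N(\epsilon)\}$, with $\epsilon$ as in step 2. Then Algorithm 1 returns an $(\varepsilon_0,\varepsilon_1)$-KKT point after*
$$O\big(KN(\epsilon)+\log\log\varepsilon_0^{-1}\big)$$
*oracle calls of order $q$. In particular, if $N(\epsilon)=O(\epsilon^{-\omega})$, one can take $K=O(\log\varepsilon_1^{-1})$, and the bound becomes*
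$$O\big(\varepsilon_1^{-\omega}\log^{1+2\omega}\varepsilon_1^{-1}+\log\log\varepsilon_0^{-1}\big),$$
*with constants that also depend on the solver's bound.*

*Proof.* *Consistency.* Interrupt the run if it attempts more than $N(\epsilon)$ queries, and let $G$ correspond to the final list of anchors. By Lemma 3.2, $G\in\mathcal G_p$. Answers at points outside $U$ do not depend on the list. An answer at an anchor $a_j$ is unaffected by later anchors, whose weights vanish near $a_j$.

Thus all answers are exact for this one function $G$. Since $\mathcal M$ is deterministic, the run coincides with its run on $G$. By A5, no interruption occurs, and the output satisfies $G(u)\le G(0)$ and $\|\nabla G(u)\|\le\epsilon$.

*Correctness.* By Lemmas 2.4 and 3.2,
$$\hat Q(\bar x)\le f(x_0)+\tfrac18\Delta+\tfrac12K^{-2}\le f(x_0)+\tfrac3{16}\Delta .$$
The choice of $\zeta$ then implies that $x=\bar x+K^{-2}u$ satisfies $\hat Q(x)\le\hat Q(\bar x)$ and $\|\nabla\hat Q(x)\|\le\eta$. Hence $f(x)\le Q_\beta(x)\le f(x_0)+\Delta/4$, so $x\in U$ is an anchor.

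By (3.1) and Lemma 2.1, a nearest feasible point $z$ lies in $B(x,\rho/4)$. Therefore $t=1$ and $\hat f=\Phi_K(\cdot,P(\cdot))$ near $[x,z]$. Lemma 2.5 applies with $\Lambda=CK^3$, because $K^4\ge C_\beta\Lambda$ and $(C_0\tau)^K\le2^{-K}\le\eta$.

*Cost.* The derivatives of $P$ involve only explicit weights and stored matrices. By the chain rule, each answer therefore needs oracle calls only at $y_0,\dots,y_K$. Lemma 2.4 covers the two restorations. ∎

**Remark 3.1.** If $\mathcal L$ is bounded, then so is $\{G\le G(0)\}$, and A5 is needed only for such functions. The theorem then covers every deterministic inner solver admitted by Goyens and Grapiglia. It does not cover randomized solvers, because $G$ depends on the queries.

## 4 Outer iteration complexity with a local inner solver

If the solver stays in a small ball, one anchor and five corrections suffice, and the logarithmic factors disappear. From now on, $p\in\{1,2,3\}$.

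Let $\Lambda$ be the constant bound on $\|\nabla_x^2\Phi_5\|$ from Lemma 2.3(b), and let $\beta=\max\{1,C_\beta\Lambda\}$. For small $r$ and $a\in\mathcal L$ with $\|c(a)\|\le r^5$, put
$$\hat Q_a=\Phi_5(\cdot,P_{a,8r})+\beta\phi .$$
By Lemmas 2.2 and 2.3, there is a constant $M$ such that $\|D^k\hat Q_a\|\le M/16$ on $B(a,8r)$ for $1\le k\le p+1$. Define $r$, $\kappa$ and $g_a$ by
$$25Mr^p=\eta,\qquad\kappa=r^{1-p},\qquad g_a(u)=\frac{\hat Q_a(a+ru)}{Mr^{p+1}} .$$
For all $u,v\in B(0,8)$, the function $g=g_a$ satisfies
$$\|\nabla^2g(u)\|\le\kappa\qquad\text{and, if }p\ge2,\qquad\|D^3g(u)-D^3g(v)\|\le1.\tag{4.1}$$
In particular, for $p\ge2$, a cubic Taylor expansion of $g$ with step $s$ has error at most $\|s\|^3/6$. One query to $g$ costs six oracle calls of the same order.

A *local solver* queries $g$ only in $B(0,8)$. It returns a point $u$ of this ball with one of two outcomes:

- **(D)** $g(u)\le g(0)-2^{-22}$;
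- **(S)** $\|u\|\le1$ and $\|\nabla g(u)\|\le25$.

**Algorithm 2 (Restarted corrected QPM).** Take $a_0$ with $f(a_0)\le f(x_0)+\Delta/4$ and $\|c(a_0)\|\le r^5$; by default, obtain it by restoring $x_0$. For $k=0,1,\dots$:

1. Apply the local solver to $g_{a_k}$, obtaining $u$. Let $x=a_k+ru$.
2. In case (S), restore $x$ to accuracy $\varepsilon_0$ and return the result.
3. In case (D), set $a_{k+1}=y_5(x,P_{a_k,8r})$ and $D_k=g_{a_k}(0)-g_{a_k}(u)$.

**Theorem 4.1 (Outer iterations).** *Under A1–A4, Algorithm 2 returns an $(\varepsilon_0,\varepsilon_1)$-KKT point. With $f_*=\inf_{\mathcal F}f$,*
$$\sum_kD_k\le C\left(1+\frac{\max\{0,f(a_0)-f_*\}}{r^{p+1}}\right)=O\big(\varepsilon_1^{-(p+1)/p}\big).\tag{4.2}$$
*The number of outer iterations obeys the same bound.*

*Proof.* Suppose that $a_k\in\mathcal L$, that $\|c(a_k)\|\le r^5$, and that (D) occurs. Lemma 2.3(a) gives $\|c(a_{k+1})\|\le Cr^6\le r^5$ and
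$$f(a_{k+1})\le\hat Q_{a_k}(x)=\hat Q_{a_k}(a_k)-Mr^{p+1}D_k\le f(a_k)+Cr^5-Mr^{p+1}D_k .$$
Since $p\le3$ and $D_k\ge2^{-22}$, for small $r$ we get
$$f(a_{k+1})\le f(a_k)-\tfrac12Mr^{p+1}D_k .$$
So the hypotheses on $a_k$ persist. Lemma 2.1 gives $f(a_k)\ge f_*-Lr^5/\sigma$. Summation proves (4.2) and the iteration bound.

In case (S), we have $\|\nabla\hat Q_{a_k}(x)\|\le\eta$, $f(x)\le f(x_0)+\Delta/2$ and $\|c(x)\|\le\delta$. A feasible point $z$ nearest to $x$ satisfies $\|z-a_k\|\le2r+r^5/\sigma\le3r$. Lemma 2.5 applies with $\tau=8C_1r$, since $(C_0\tau)^5\le\eta$. ∎

## 5 Total evaluation complexity with first-order inner solver

### 5.1 Lemmas on the first-order inner solver

Following Carmon et al. (2017), we run a convex method and exploit any violation of convexity. Let $F_0=g+\frac52\|\cdot\|^2$. Call a pair $u,v\in B(0,1)$ *bad* if
$$g(u)\le g(0)\qquad\text{and}\qquad F_0(u)<F_0(v)+\nabla F_0(v)^\top(u-v).$$
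For $p=1$ there is no bad pair, because $\kappa=1$ makes $F_0$ convex.

**Lemma 5.1.** *Under (4.1), let $(u,v)$ be bad, $s=\|v-u\|$ and $e=(v-u)/s$. Then*
$$\min\{g(u-e),\ g(u+(1+2s)e)\}\le g(0)-1 .$$

*Proof.* Let $h(t)=g(u+te)$ and $A=h''(0)+\frac23sh'''(0)$. By badness and (4.1),
$$-\tfrac52s^2>h(0)-h(s)+sh'(s)=\int_0^st\,h''(t)\,dt\ge\tfrac12s^2A-\tfrac13s^3 .$$
Since $s\le2$, this gives $A\le-\frac{11}3$.

Put $\ell=1+2s\le5$. Let $X$ equal $-1$ with probability $\ell/(\ell+1)$, and $\ell$ otherwise. Then
$$\mathbb EX=0,\qquad\mathbb EX^2=\ell,\qquad\mathbb EX^3=2s\ell,\qquad\mathbb E|X|^3\le\ell^2 .$$
Taylor's formula gives $\mathbb Eh(X)-h(0)\le\frac\ell2(A+\frac\ell3)\le-1$. ∎

The convex method uses accumulative regularization (Allen-Zhu, 2018; Lan et al., 2023) and a monotone form of the accelerated scheme of Auslender and Teboulle (2006). Let $\operatorname{proj}$ be the projection onto $B(0,1)$, and set
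$$H=12\kappa,\qquad T=\max\{1,\lceil\log_4\kappa\rceil\},\qquad N_j=\lceil40\sqrt H\,2^{-j}\rceil,\qquad\alpha_i=\tfrac2{i+2}.$$

**Solver $\mathcal M_1$.** Set $u_0=0$.

1. For $j=1,\dots,T$, let $F_j=F_{j-1}+\frac{4^j}2\|\cdot-u_{j-1}\|^2$ and $u^0=z^0=u_{j-1}$. For $i=0,\dots,N_j-1$, compute
$$v^i=(1-\alpha_i)u^i+\alpha_iz^i,\qquad z^{i+1}=\operatorname{proj}\Big(z^i-\frac{\nabla F_j(v^i)}{H\alpha_i}\Big),$$
and let $u^{i+1}$ be whichever of $u^i$ and $(1-\alpha_i)u^i+\alpha_iz^{i+1}$ has the smaller value of $F_j$. End stage $j$ with $u_j=u^{N_j}$.
2. Query $w=\operatorname{proj}(u_T-\nabla F_T(u_T)/H)$ and the midpoints $\bar u_j=(w+u_j)/2$ for $1\le j\le T$.
3. If two queried points form a bad pair, return the better point of Lemma 5.1 with outcome (D). Otherwise return $w$, with outcome (D) if $\|w\|=1$ and (S) if $\|w\|<1$.

**Lemma 5.2 (Inner evaluation complexity of $\mathcal M_1$).** *Under (4.1), $\mathcal M_1$ is a local solver and makes $O(\sqrt\kappa)$ first-order queries.*

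*Proof.* The number of queries is $O(T+\sum_jN_j)=O(\sqrt\kappa)$. By Lemma 5.1, we may suppose that no queried pair is bad. Then, for $j\ge1$ and all queried $u,v$ with $g(u)\le g(0)$,
$$F_j(u)\ge F_j(v)+\nabla F_j(v)^\top(u-v)+\tfrac{4^j}2\|u-v\|^2.\tag{5.1}$$

Since $\kappa\le4^T\le4\kappa$, we have $\|\nabla^2F_j\|\le H$. The iterates of stage $j$ satisfy $F_j(u^i)\le F_j(u_{j-1})=F_{j-1}(u_{j-1})$, so $g(u^i)\le g(0)$. The projected gradient step does not increase $F_T$. Hence
$$F_j(w)\le F_T(w)\le F_T(u_T)\le F_j(u_j)\le g(0)\qquad(0\le j\le T).\tag{5.2}$$

Let $d_j=\|w-u_j\|$. Average (5.1) over $u\in\{w,u_j\}$ with $v=\bar u_j$. With (5.2), this gives
$$F_j(u_j)-F_j(\bar u_j)\ge4^jd_j^2/8.\tag{5.3}$$
In particular, $g(\bar u_j)\le g(0)$, and $e_i:=F_j(u^i)-F_j(\bar u_j)\ge0$ throughout stage $j$.

Let $\ell_i$ be the linearization of $F_j$ at $v^i$. Smoothness and the optimality of $z^{i+1}$ give
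$$\begin{aligned}F_j(u^{i+1})&\le(1-\alpha_i)\ell_i(u^i)+\alpha_i\ell_i(z^{i+1})+\tfrac{H\alpha_i^2}2\|z^{i+1}-z^i\|^2\\&\le(1-\alpha_i)\ell_i(u^i)+\alpha_i\ell_i(\bar u_j)+\tfrac{H\alpha_i^2}2\big(\|\bar u_j-z^i\|^2-\|\bar u_j-z^{i+1}\|^2\big).\end{aligned}$$
By (5.1), $\ell_i\le F_j$ at $u^i$ and at $\bar u_j$. Therefore
$$\frac{e_{i+1}}{\alpha_i^2}\le\frac{1-\alpha_i}{\alpha_i^2}\,e_i+\frac H2\big(\|\bar u_j-z^i\|^2-\|\bar u_j-z^{i+1}\|^2\big).$$
This telescopes, because $\alpha_0=1$ and $(1-\alpha_i)/\alpha_i^2\le\alpha_{i-1}^{-2}$. Combining the result with (5.3),
$$\frac{4^jd_j^2}8\le\frac{2H}{N_j^2}\|\bar u_j-u_{j-1}\|^2\le\frac{2H}{N_j^2}\Big(d_{j-1}+\frac{d_j}2\Big)^2 .$$
Thus $d_j\le\frac1{10}(d_{j-1}+d_j/2)$. Since $d_0\le1$, it follows that $d_j\le8^{-j}$.

If $\|w\|=1$, then (5.2) with $j=0$ gives $g(w)\le g(0)-\frac52$. Otherwise $\nabla F_T(u_T)=H(u_T-w)$, so $\|\nabla F_T(w)\|\le2Hd_T\le12$. Then
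$$\|\nabla g(w)\|\le12+5+\sum_{j\ge1}4^jd_{j-1}\le25.\qquad∎$$

### 5.2 First-order inner solver under the PL condition

**Theorem 5.3.** *Under A1–A4 with $p\in\{1,2,3\}$, Algorithm 2 with $\mathcal M_1$ returns an $(\varepsilon_0,\varepsilon_1)$-KKT point after*
$$O\big(\varepsilon_1^{-(3p+1)/(2p)}+\log\log\varepsilon_0^{-1}\big)$$
*first-order calls. For $C^4$ data, this is $O(\varepsilon_1^{-5/3}+\log\log\varepsilon_0^{-1})$.*

*Proof.* By Theorem 4.1, there are $O(r^{-(p+1)})$ outer iterations. By Lemma 5.2, each costs $O(r^{-(p-1)/2})$ calls. Use $r\asymp\varepsilon_1^{1/p}$ and add the cost of the two restorations. ∎

## 6 Total evaluation complexity with second-order inner solver

### 6.1 A lemma on the second-order inner solver

Let $p\in\{2,3\}$. The solver runs Newton's method and monitors the change in the Hessian. The monitoring threshold doubles at every step, so a late failure yields a decrease that pays for all earlier steps.

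Let $F=g+\|\cdot\|^2$, $W=\nabla^2F(0)$ and $\mu_j=2^{j+5}$. When $W\succ I$, write $|s|=(s^\top Ws)^{1/2}$, and let $|\cdot|_*$ be the dual norm. Then $|s|_*\le\|s\|\le|s|$.

**Solver $\mathcal M_2$.** Candidates are compared by their value of $g$.

1. If $\lambda_{\min}(\nabla^2g(0))\le-1$, take a corresponding unit eigenvector $e$. Return the better of $\pm e$ with outcome (D).
2. Let $\nu=|\nabla g(0)|_*$. If $\nu>2^{-9}$, put $e=-W^{-1}\nabla g(0)/\nu$ and $t=2^{-9}/3$. Return the better of $te$ and $-2te$ with outcome (D).
3. Set $u_0=0$ and write $W_j=\nabla^2F(u_j)$. For $j=0,1,\dots$:
   - If $\|\nabla F(u_j)\|\le1$, return $u_j$ with outcome (S).
   - Set $s_j=-W_j^{-1}\nabla F(u_j)$, $u_{j+1}=u_j+s_j$ and $e=s_j/|s_j|$.
   - If some $v$ with $|v|=1$ satisfies $|v^\top(W_{j+1}-W_j)v|>\mu_j|s_j|$, the step *fails*. In that case, return the best of $u_j\pm e$, $u_j\pm(e+v)$ and $u_j\pm(e-v)$ with outcome (D).

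**Lemma 6.1 (Inner evaluation complexity of $\mathcal M_2$).** *Under (4.1), $\mathcal M_2$ is a local solver. In case (D), it makes $O(g(0)-g(u))$ second-order queries. In case (S), it makes $O(\log\log\kappa)$ queries, and $\nabla^2g(u)\succeq-2I$.*

*Proof.* In step 1, Taylor's formula gives $\frac12(g(e)+g(-e))\le g(0)-\frac12+\frac16$. In step 2, the cubic terms cancel in
$$8g(te)+g(-2te)-9g(0)\le-6\nu t+6t^2+\tfrac83t^3\le-2^{-18}.$$
Both steps therefore give (D) with three queries.

For step 3, put $\nu_j=|\nabla F(u_j)|_*$ and $\xi_j=8\mu_j\nu_j$. We claim that, whenever iteration $j$ is reached,
$$\tfrac12W\preceq W_j\preceq\tfrac32W,\qquad\xi_j\le2^{-2^j},\qquad F(u_j)\le g(0).\tag{6.1}$$
This holds for $j=0$. Assume it holds up to $j$. Then $|s_i|\le2\nu_i$ for $i\le j$, so
$$\sum_{i\le j}\mu_i|s_i|\le\tfrac14\sum_{i\le j}\xi_i\le\tfrac14 .$$
In particular, $\|u_{j+1}\|\le2^{-7}$. With $\mathcal T=D^3g(u_j)$, condition (4.1) gives
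$$\|W_{j+1}-W_j-\mathcal T[s_j]\|\le\|s_j\|.\tag{6.2}$$
For $t\in[0,1]$, it also gives $\|\nabla^2F(u_j+ts_j)-W_j-t(W_{j+1}-W_j)\|\le t\|s_j\|$. Integrating,
$$\big\|\nabla F(u_{j+1})-\tfrac12(W_{j+1}-W_j)s_j\big\|\le\tfrac12\|s_j\|^2.\tag{6.3}$$

*Suppose that step $j$ does not fail.* Summing the Hessian changes proves the first part of (6.1) for $j+1$. By (6.3),
$$\nu_{j+1}\le\tfrac12(\mu_j+1)|s_j|^2\le4\mu_j\nu_j^2,$$
that is, $\xi_{j+1}\le\xi_j^2$. By (6.2), $\mathcal T[s_j]^3\le(\mu_j+1)|s_j|^3$, so
$$F(u_{j+1})-F(u_j)\le-\tfrac14|s_j|^2+\tfrac16(\mu_j+2)|s_j|^3\le0 .$$
This proves (6.1).

*Suppose that step $j$ fails.* Then (6.2) gives $|\mathcal T[e,v,v]|>\mu_j-1$. By the identity
$$6\,\mathcal T[e,v,v]=\mathcal T[e+v]^3+\mathcal T[e-v]^3-2\,\mathcal T[e]^3,$$
one of the six trial steps $s$ satisfies $\mathcal T[s]^3\le-\frac32(\mu_j-1)$. Since $|s|\le2$,
$$g(u_j+s)\le F(u_j+s)\le g(0)+2\nu_j+3-\tfrac14(\mu_j-1)+\tfrac43\le g(0)-3\cdot2^j .$$
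Only $j+8$ queries were made, which proves the claim for (D).

Finally, $\|\nabla F(u_j)\|\le\sqrt{\kappa+2}\,\nu_j$. By (6.1), the loop stops within $O(\log\log\kappa)$ iterations. In case (S), we have $\|\nabla g(u_j)\|\le1+2\|u_j\|\le2$ and $\nabla^2g(u_j)=W_j-2I\succeq-2I$. ∎

### 6.2 Second-order inner solver under the PL condition

**Theorem 6.2.** *Under A1–A4 with $p\in\{2,3\}$, Algorithm 2 with $\mathcal M_2$ returns an $(\varepsilon_0,\varepsilon_1)$-KKT point after*
$$O\big(\varepsilon_1^{-(p+1)/p}+\log\log\varepsilon_0^{-1}\big)$$
*second-order calls. For $C^4$ data, this is $O(\varepsilon_1^{-4/3}+\log\log\varepsilon_0^{-1})$.*

*Moreover, the returned point lies within $O(\varepsilon_1)$ of a feasible point $z$ such that, for all unit vectors $v\in\ker J(z)$,*
$$v^\top\Big(\nabla^2f(z)-\sum_i\lambda_i(z)\nabla^2c_i(z)\Big)v\ge-C\varepsilon_1^{(p-1)/p}.$$

*Proof.* By Lemma 6.1, the iterations with outcome (D) cost $O(\sum_kD_k)$ calls in total, and (4.2) bounds this sum. The last iteration and the restorations cost $O(\log\log\varepsilon_1^{-1}+\log\log\varepsilon_0^{-1})$.

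Let $a$ be the last anchor, and let $x,z$ be as in the proof of Theorem 4.1. We have $\nabla^2\hat Q_a(x)\succeq-2Mr^{p-1}I$ and $\|x-z\|\le C\eta$. Hence $\nabla^2\hat Q_a(z)\succeq-Cr^{p-1}I$.

The function $E=\hat Q_a-f+\lambda(z)^\top c$ vanishes on $\mathcal F$. By Lemmas 2.3(c) and 2.5, $\Pi_z\nabla E(z)=0$ and $\|\nabla E(z)\|\le C\eta$. Since $\|c(z+tv)\|\le Lt^2/2$, Lemma 2.1 provides feasible points $z+tv+n_t$ with $\|n_t\|\le Ct^2$. Expanding $E$ at these points gives
$$0=\nabla E(z)^\top n_t+\tfrac12t^2v^\top\nabla^2E(z)v+o(t^2).$$
Thus $|v^\top\nabla^2E(z)v|\le C\eta$, and the claim follows. ∎

**Remark 6.1 (Optimality).** Consider smooth functions $F$ in arbitrary dimension, with $F(0)-\inf F\le1$ and with 1-Lipschitz derivatives of orders $1,\dots,p$. Two lower bounds are known for deterministic methods that find an $\epsilon$-stationary point.

- Methods of any order need $\Omega(\epsilon^{-(p+1)/p})$ queries (Carmon et al., 2020, Theorem 1). That theorem constrains only the $p$th derivative, but by their Lemma 1 the rescaled hard functions also meet the lower-order bounds for small $\epsilon$.
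- First-order methods need $\Omega(\epsilon^{-7/4})$ queries for $p=2$, and $\Omega(\epsilon^{-5/3})$ queries for every $p\ge3$ (Zhou, 2026).

Taking $f(x,t)=F(x)$ and $c(x,t)=t$ gives instances of A1–A4 with $\Delta=\sigma=R=1$ and $L=3$; here we use $\|\nabla F\|^2\le2(F-\inf F)$. So the powers of $\varepsilon_1$ in Theorems 5.3 and 6.2 are optimal among deterministic dimension-free bounds. We make no such claim for the term in $\varepsilon_0$.

## 7 Total evaluation complexity with a bounded sublevel set

We now return to the bounded sublevel set assumed by Goyens and Grapiglia. In this section, constants may depend on the whole problem, and may grow exponentially with $n$.

**A6.** The set $\mathcal L$ is contained in a known cube.

Let $d\ge1$ bound $\dim\ker J(z)$ on $\mathcal F\cap\Omega$. One can always take $d=n$, and under LICQ one can take $d=\max\{1,n-m\}$. We adapt the grid warm start of Vavasis (1993) to the implicitly defined set $\mathcal F$.

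**Theorem 7.1.** *Under A1–A4 and A6, an $(\varepsilon_0,\varepsilon_1)$-KKT point can be found with*

- $O(\varepsilon_1^{-2d/(d+2)}+\log\log\varepsilon_0^{-1})$ *first-order calls if $p=1$;*
- $O(\varepsilon_1^{-3d/(2d+6)}+\log\log\varepsilon_0^{-1})$ *second-order calls if $p=2$.*

*Proof.* By Lemma 2.4 and compactness, $f_*$ is attained at some $z_*\in\mathcal F$, and $f_*\le f(x_0)+\Delta/16$.

*Locating the feasible set.* Divide the cube into cells of a small fixed diameter, and refine them dyadically. At diameter $h$, keep a cell only if its centre $a$ satisfies $a\in\mathcal L$ and $\|c(a)\|\le Lh$. Cells containing $z_*$ are always kept.

By Lemma 2.1, each kept centre lies within $Lh/\sigma$ of the compact set $\mathcal F\cap\Omega$. Near any of its points, this set is contained in a $C^1$ manifold of dimension at most $d$: retain a maximal set of constraints with independent gradients at that point. It can therefore be covered by $O(h^{-d})$ balls of radius $h$. So $O(h^{-d})$ cells are kept, and reaching diameter $h$ costs $O(h^{-d})$ calls in total.

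*Choosing $a_0$.* For each final cell, with centre $a$, let $x_a$ minimize over the cell the degree-$p$ Taylor polynomial of $\Phi_5(\cdot,P_{a,Lh})$ at $a$. Compute $\tilde x_a=y_5(x_a,P_{a,Lh})$. This takes $O(1)$ calls of order $p$ per cell.

By Lemma 2.3, the Taylor error is $O(h^{p+1})$ and $\|c(\tilde x_a)\|=O(h^6)$. Since $\Phi_5(z_*,\cdot)=f_*$, a cell containing $z_*$ gives $f(\tilde x_a)\le f_*+O(h^{p+1})$. Take the point $\tilde x_a$ with the least value of $f$ and restore it to accuracy $r^5$. The result is a valid starting point $a_0$ for Algorithm 2, with $f(a_0)\le f_*+O(h^{p+1})$.

*Finishing.* Run Algorithm 2 with $\mathcal M_p$. An iteration with outcome (D) costs $O(D_k)$ calls. For $p=1$ this holds because $\kappa=1$, and for $p=2$ it is Lemma 6.1. By (4.2), the total cost is
$$O\big(h^{-d}+(h/r)^{p+1}+\log\log\varepsilon_1^{-1}+\log\log\varepsilon_0^{-1}\big).$$
Choose $h\asymp r^{(p+1)/(d+p+1)}$ and use $r\asymp\varepsilon_1^{1/p}$. ∎

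We do not claim that these exponents are optimal. Without constraints, Vavasis's exponent has been improved by Bubeck and Mikulincer (2020).

## Conclusions

Under a local PL condition, equality constraints cost any deterministic descent solver with a polynomial bound at most polylogarithmic factors, for every order of smoothness and of the oracle. With suitable local solvers these factors disappear, which gives the optimal rates $\varepsilon_1^{-5/3}$ and $\varepsilon_1^{-4/3}$ for $C^4$ data. We leave open whether Theorem 3.3 extends to randomized solvers, and whether its logarithmic factors are necessary.
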